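# Minimax estimation of the confusion matrix of the multi-class Euclidean distance classifier for normal populations in any dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** Watanabe, Seo and Hyodo [14] found by simulation that a normal approximation estimates the error rate of the three-class Euclidean distance classifier with about half the mean squared error of cross-validation. We show that, with many classes, the gain from normality can be exponential. Consider $q$ normal populations in any dimension, with arbitrary unknown means and covariance matrices and $n$ observations from each. We estimate a whole row of the confusion matrix, conditional on the training data. The minimax risk in total variation has order $\min\{1,\log q/\sqrt n\}$. It equals $(1+o(1))\log q/\sqrt{\pi n}$ when $q\to\infty$ and $\log q=o(\sqrt n)$. Both are attained by averaging leave-one-out cross-validation over random rotations of the sample. Thus uniform consistency is possible exactly when $n\gg(\log q)^2$, whereas ordinary cross-validation needs $n\gg q$. The total error rate of a class is estimated at rate $n^{-1/2}$ for every $q$.

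*AMS 2020 Mathematics Subject Classification.* 62H30, 62H12, 62C20.

*Key words and phrases.* Confusion matrix, cross-validation, Euclidean distance classifier, hypercontractivity, minimax risk, multi-class classification.

## §1. Introduction

Let $X_{j1},\dots,X_{jn_j}$ be a sample from a $p$-dimensional population $G_j$, $j=1,\dots,q$, with sample mean $\overline X_j$ and sample covariance matrix $S_j$. The classifier of Aoshima and Yata [2] assigns a point $x$ to the index $J(x)$ that minimizes
$$D_j(x)=\|x-\overline X_j\|^2-\frac{\operatorname{tr}S_j}{n_j}.$$
Ties go to the smallest index. The performance of the trained classifier is described by its confusion matrix
$$e_{kj}=\Pr\{J(X)=j\mid X\sim G_k,\ \text{training data}\}.$$
We estimate the row $\boldsymbol e_k=(e_{k1},\dots,e_{kq})$ from the training data alone, under the loss
$$d(\boldsymbol a,\boldsymbol b)=\frac12\sum_j|a_j-b_j|.$$
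This loss is the largest error in the expected cost of classification, taken over all assignments of costs in $[0,1]$ to the $q$ decisions.

Watanabe et al. [13] estimated the expected error rate for two classes by a normal approximation. Watanabe, Seo and Hyodo [14] estimated $1-\mathrm E(e_{kk})$ for a fixed number of classes, using the joint limit law of the discriminant functions. They allow non-normal data, but exclude strongly spiked covariance matrices, and their comparison with cross-validation (CV) is numerical. Bendou et al. [3] reported a similar empirical advantage of a normal model in few-shot classification. Nakagawa [11] studied CV when both the dimension and the sample sizes are large. Thrampoulidis et al. [12] computed limits of class-wise error rates for fixed $q$, and Abramovich and Pensky [1] studied the separation needed for accurate classification when $q$ grows. These works do not determine how accurately the misclassification probabilities can be estimated, or how much can be gained over CV.

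There are two obvious routes to $\boldsymbol e_k$. Counting errors needs $n_k\gg q$, because there are $q$ cells. Estimating a normal $G_k$ in total variation needs $n_k\gg p^2$. We prove that, for normal populations,
$$n_k\gg(\log q)^2$$
is sufficient in every dimension, with no condition on the means or the eigenvalues. For equal sample sizes we prove that it is also necessary, and we find the minimax rate and its asymptotic constant. If the covariance matrices are known, the threshold becomes $\log q$. To our knowledge, no earlier estimator of a row was shown to have a dimension-free error that is logarithmic in $q$.

Our estimator is a Rao–Blackwell version of CV. This way of estimating normal probabilities is classical; see Ghurye and Olkin [4], and Langsrud [9] for random rotations of a sample. The use of hypercontractivity to sample a small set along a random subspace, in Lemma 1, follows an idea of Klartag and Regev [8]. The main difficulty here is that the classifier depends on the same sample as the estimator. Lemma 3 shows that this dependence has no effect on the leading term.

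Section 2 defines the estimator and proves the upper and lower bounds. Section 3 compares it with CV and shows that normality cannot simply be dropped. Section 4 concludes.

## §2. Main results

It is enough to treat the first row. The letters $c$ and $C$ denote positive absolute constants, and $\gamma$ is the standard normal distribution in any dimension.

### 2.1. Statistical model and the estimator

Assume that $G_1=N_p(\mu,\Sigma)$, with $\Sigma$ positive definite, and that $n=n_1\ge3$. The other samples have sizes at least two and are independent of the first. For the upper bound their distributions are arbitrary, and we condition on them. Put
$$\alpha=n^{-1/2},\qquad \beta=(1-\alpha^2)^{1/2}.$$

Let $Q$ be an $n\times(n-1)$ matrix with orthonormal columns orthogonal to $\mathbf 1$, and let $W=(X_{11},\dots,X_{1n})Q$. For $\omega$ uniform on the unit sphere of $\mathbb R^{n-1}$, set
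$$X^*=\overline X_1+\beta W\omega,\qquad D_1^*=\frac{(n-1)\|W\omega\|^2-\operatorname{tr}S_1}{n-2},\qquad D_j^*=D_j(X^*)\quad(j\ge2).$$
Our estimator is
$$\widehat e_{1j}=\Pr\nolimits_\omega\{\arg\min\nolimits_l D_l^*=j\}.\tag{2.1}$$
It has no tuning parameter. Evaluating it with $B$ draws of $\omega$ adds at most $\frac12\sqrt{q/B}$ to the risk.

To interpret (2.1), replace the first sample by $\overline X_1\mathbf 1^\top+WOQ^\top$, where $O$ is a uniformly distributed orthogonal matrix. This is again a sample from $G_1$, with the same $\overline X_1$ and $S_1$. Each of its members has the form $X^*$. After that member is deleted, the sample mean is $\overline X_1-\beta W\omega/(n-1)$, and the sample covariance matrix $S_-$ satisfies
$$(n-2)\operatorname{tr}S_-=(n-1)\operatorname{tr}S_1-\|W\omega\|^2.$$
The leave-one-out score of $X^*$ is therefore $D_1^*$. Hence (2.1) is the average of leave-one-out CV over $O$.

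We also allow the decisions to be grouped. Fix a map $\varphi:\{1,\dots,q\}\to\{1,\dots,s\}$ with $s\ge2$. Let $\boldsymbol e_1^\varphi$ and $\widehat{\boldsymbol e}_1^\varphi$ be obtained by adding the entries within each group, and put
$$H=1+\log s.$$

Choose coordinates in which $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_p)$ with $\lambda_1\ge\dots\ge\lambda_p$. For $x=\mu+\Sigma^{1/2}z$, let
$$h(z)=\min_{j\ge2}D_j(x),\qquad \ell(z)=\varphi\big(\arg\min\nolimits_{j\ge2}D_j(x)\big).$$
We use nothing about $h$ and $\ell$ except measurability.

### 2.2. Preliminary lemmas

Let $T_\rho$ multiply the Hermite component of degree $k$ by $\rho^k$. Nelson's hypercontractive inequality states that $\|T_\rho f\|_2\le\|f\|_{1+\rho^2}$ for $0\le\rho\le1$; see [7, Chapter 5].

For a partition $V_1,\dots,V_s$, put $w_j=\max\{\gamma(V_j),e^{-H}\}$, so that $\sum_jw_j\le2$. If $z,z'$ are standard normal with cross-covariance $rI$, where $0\le r\le1$, then
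$$\Pr(z\in V_j,\ z'\in V_j)=\|T_{\sqrt r}1_{V_j}\|_2^2\le\gamma(V_j)^{2/(1+r)}\le w_j^2e^{2Hr}.\tag{2.2}$$
If $|f|\le1$ and $\alpha^2H\le1$, then
$$\sum_j\big\|T_\alpha(f1_{V_j})-\mathrm E(f1_{V_j})\big\|_2\le e\,\alpha\sqrt H\,(\mathrm E|f|)^{1/2}.\tag{2.3}$$
Indeed, the $j$th term is at most $\alpha\sqrt H\,\|T_{1/\sqrt H}(f1_{V_j})\|_2\le\alpha\sqrt H\,(\mathrm E|f|1_{V_j})^{H/(H+1)}$, and Hölder's inequality bounds the sum.

We need one more elementary fact. Let $\eta\sim N(0,1)$ be independent of $Y\ge0$, and let $\phi$ be monotone with $|\phi'|\ge b$ on an interval $I$. Then, for every $t$,
$$\Pr\{\eta\in I,\ |\phi(\eta)-t|\le(1+\eta^2)Y\}\le C\,\mathrm E(Y)/b.\tag{2.4}$$
Given $Y$, the relevant part of $[k,k+1]$ has length at most $C(1+k^2)Y/b$. Summing against the normal density gives (2.4).

The first lemma produces the leading term of the risk.

**Lemma 1.** *Let $\Xi$ be a $p\times\nu$ matrix of independent standard normal variables, and let $\omega$ be uniform on the unit sphere of $\mathbb R^\nu$. For any fixed measurable partition $V_1,\dots,V_s$ of $\mathbb R^p$,*
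$$\frac12\sum_j\mathrm E\big|\Pr\nolimits_\omega(\Xi\omega\in V_j)-\gamma(V_j)\big|\le\frac{\log s}{\sqrt{\pi\nu}}+C\Big(\sqrt{\frac H\nu}+\frac{H^2}\nu\Big).$$

*Proof.* We may assume that $H^2\le\nu$ and that no cell is null. Fix $j$, write the Hermite expansion $1_{V_j}=\sum_kf_k$, and put $\widehat f_k=\mathrm E_\omega f_k(\Xi\omega)$. Let $\rho=\omega^\top\omega'$, where $\omega'$ is an independent copy of $\omega$. Then
$$\mathrm E(\widehat f_k\widehat f_l)=1\{k=l\}\,\mathrm E(\rho^k)\,\|f_k\|_2^2.$$
In particular, the odd terms vanish. By (2.2) with $r=\max\{|\rho|,1/H\}$,
$$\sum_{k\ge4}|\rho|^k\|f_k\|_2^2\le(|\rho|/r)^4w_j^2e^{2Hr}\le e^2(H\rho)^4e^{2H|\rho|}w_j^2.$$
The even moments of $\rho$ are at most those of $N(0,1/\nu)$. Hence $\|\sum_{k\ge4}\widehat f_k\|_2\le Cw_jH^2/\nu$. After summation over $j$, these terms contribute at most $CH^2/\nu$.

It remains to treat $f_2(x)=\frac12(x^\top Ax-\operatorname{tr}A)$, where $A=\mathrm E\{(zz^\top-I)1_{V_j}(z)\}$. For a symmetric $M$ with $\|M\|_F=1$ and $0<t<1/2$,
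$$\log\mathrm E\exp\{t(z^\top Mz-\operatorname{tr}M)\}\le\frac{t^2}{1-2t}.$$
Put $a_j=-\log\gamma(V_j)$. Jensen's inequality, conditionally on $z\in V_j$, gives
$$\frac{\|A\|_F}{\gamma(V_j)}\le\inf_{0<t<1/2}\Big(\frac{a_j}t+\frac t{1-2t}\Big)=2a_j+2\sqrt{a_j}.$$
Thus $\|f_2\|_2=\|A\|_F/\sqrt2\le\sqrt2\,\gamma(V_j)(a_j+\sqrt{a_j})$.

Now $\widehat f_2$ is the average of $f_2$ over the $\nu$ columns of $\Xi$, and $\|f_2\|_3\le C\|f_2\|_2$. The Wasserstein distance from a standardized i.i.d. sum to $N(0,1)$ is at most the standardized third absolute moment divided by $\sqrt\nu$; see [5]. Therefore
$$\mathrm E|\widehat f_2|\le\Big(\sqrt{\frac2\pi}+\frac C{\sqrt\nu}\Big)\sqrt{\frac2\nu}\;\gamma(V_j)(a_j+\sqrt{a_j}).$$
Sum over $j$, using $\sum_j\gamma(V_j)a_j\le\log s$ and $\sum_j\gamma(V_j)\sqrt{a_j}\le\sqrt{\log s}$. □

Next we simplify the classifier. Define
$$D^\circ(z,g)=z^\top\Sigma z-2\alpha z^\top\Sigma g+\alpha^2\lambda_1(g_1^2-1),$$
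and let $J^\circ(z,g)$ equal $\varphi(1)$ if $D^\circ(z,g)\le h(z)$, and $\ell(z)$ otherwise.

**Lemma 2.** *Train the classifier with $m\in\{n-1,n\}$ observations from $G_1$, and write their mean as $\mu+m^{-1/2}\Sigma^{1/2}g$. Apply it to an independent observation $\mu+\Sigma^{1/2}z$ from $G_1$. Its grouped decision differs from $J^\circ(z,g)$ with probability at most $C\alpha$.*

*Proof.* Put $a=m^{-1/2}$ and $\sigma_i^2=\sum_{l\ge i}\lambda_l^2$. Let $S$ be the sample covariance matrix, which is independent of $(z,g)$. The score of class 1 is $D=(z-ag)^\top\Sigma(z-ag)-a^2\operatorname{tr}S$, and
$$\begin{aligned}D-D^\circ={}&a^2\sum_{i\ge2}\lambda_i(g_i^2-1)+(a^2-\alpha^2)\lambda_1(g_1^2-1)\\&-2(a-\alpha)z^\top\Sigma g-a^2(\operatorname{tr}S-\operatorname{tr}\Sigma).\end{aligned}$$
Given $z$, this has $L^2$ norm at most $C\delta(z)$, where
$$\delta(z)=\alpha^2\sigma_2+\alpha^3(\sigma_1+\|\Sigma z\|).$$
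For a unit vector $v=v(z)$, it is a quadratic polynomial in $\eta=v^\top g$, with coefficients conditionally independent of $\eta$. Expanding in Hermite polynomials of $\eta$ gives $|D-D^\circ|\le(1+\eta^2)Y$, where $Y$ is conditionally independent of $\eta$ and $\mathrm E(Y\mid z)\le C\delta(z)$.

If $\lambda_1^2z_1^2\ge\|\Sigma z\|^2/2$, take $v=(1,0,\dots,0)^\top$. Then $|\partial D^\circ/\partial\eta|\ge\alpha\lambda_1|z_1|$ on the interval $2\alpha|\eta|\le|z_1|$. Otherwise take $v$ proportional to $(0,\lambda_2z_2,\dots,\lambda_pz_p)^\top$. Then $D^\circ$ is linear in $\eta$, with slope at least $\alpha\|\Sigma z\|$ in absolute value.

The decisions can differ only if $|D^\circ-h(z)|\le|D-D^\circ|$. By (2.4), this has probability at most
$$\Pr(2\alpha|g_1|>|z_1|)+C\alpha^2+C\alpha\,\mathrm E\frac{\sigma_2}{\|\Sigma z\|}+C\,\mathrm E\min\Big\{1,\frac{\alpha^2\sigma_1}{\|\Sigma z\|}\Big\}.$$
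The first term is at most $C\alpha$.

The Laplace transform of $\|\Sigma z\|^2$ is $\prod_i(1+2x\lambda_i^2)^{-1/2}$. It is at most $(1+2x\sigma_1^2)^{-1/2}$. Separating odd and even indices shows that it is also at most $(1+x\sigma_2^2)^{-1}$. Negative moments are integrals of the Laplace transform against positive weights, so
$$\mathrm E(\sigma_1/\|\Sigma z\|)^{1/2}\le C,\qquad \mathrm E(\sigma_2/\|\Sigma z\|)\le C.\tag{2.5}$$
Together with $\min\{1,x\}\le\sqrt x$, this proves the lemma. □

The third lemma controls the effect of using a test point that has contributed to the sample mean.

**Lemma 3.** *Let $z,g$ be independent standard normal vectors, and put $y=\alpha z+\beta g$. The total variation distance between the laws of $(y,J^\circ(z,g))$ and $(g,J^\circ(z,g))$ is at most $C\alpha\sqrt H$.*

*Proof.* We may assume that $\alpha\sqrt H$ is below a small absolute constant. Give the outcome $D^\circ\le h$ a new label $0$. This can only increase the distance.

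Put $L=\lceil200H\rceil$. Let $i_*$ be the first $i\ge2$ with $\sum_{l\ge i}\lambda_l^2\ge L\lambda_i^2$, or $p+1$ if there is none. We replace $g_i$ by $y_i$ in the first component of the pair, successively on the three index sets
$$\{1\},\qquad\{2,\dots,i_*-1\},\qquad\{i_*,\dots,p\}.$$
Empty sets are skipped. At each step we condition on all $(z_i,g_i)$ outside the current set, and write $z,g,y$ for the remaining coordinates.

For $j\ge1$, the indicator of $J^\circ=j$ then has the form $1_{V_j}(z)F(z,g)$, where the $V_j$ form a partition and $F$ is an indicator. It suffices to prove, at each step, that
$$\Delta:=\sum_j\int\Big|\mathrm E\{1_{V_j}(z)F(z,g)\mid y=x\}-\mathrm E\{1_{V_j}(z)F(z,x)\}\Big|\,\gamma(dx)\le C\alpha\sqrt H.$$
In the last two steps,
$$F(z,g)=1\{u^\top g<t(z)\},\qquad u=u(z)=\frac{\Lambda z}{\|\Lambda z\|},$$
where $\Lambda$ is the corresponding block of $\Sigma$ and $t$ is measurable.

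*Step 1: the first coordinate.* Here $F(z,\cdot)$ is the indicator of the complement of an interval. Since $|y-g|\le\alpha|z|+\alpha^2|g|$, (2.4) gives $\Pr\{F(z,g)\ne F(z,y)\}\le C\alpha$. The $\chi^2$ divergence of the law of $(z,y)$ from $\gamma\otimes\gamma$ is $(1-\alpha^2)^{-1}-1$. Hence $\Delta\le C\alpha$.

*Step 2: rapidly decreasing eigenvalues.* Renumber the coordinates from 1. By the choice of $i_*$, the tail sums of the squared entries of $\Lambda$ contract by at least the factor $1-1/L$ at each index. Thus the sum beyond index $kL$ is at most $e^{-k}\operatorname{tr}\Lambda^2$.

Let $\eta_k\le1$ be the norm of the part of $u$ beyond index $kL$. The Cauchy–Schwarz inequality and the first bound in (2.5), applied to $\Lambda$, give
$$\mathrm E\eta_k^2\le\mathrm E\eta_k\le\mathrm E\eta_k^{1/4}\le Ce^{-k/8}.$$
Splitting into blocks of length $L$, we get $\mathrm E|u^\top z|\le\sqrt L\sum_{k\ge0}(\mathrm E\eta_k^2)^{1/2}\le C\sqrt L$. By (2.4), replacing $F(z,g)$ by $F(z,y)$ in $\Delta$ costs at most
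$$C(\alpha^2+\alpha\,\mathrm E|u^\top z|)\le C\alpha\sqrt H.$$

Put $F_0=0$ and $F_k(z,y)=1\{\sum_{i\le kL}u_iy_i<t(z)\}$ for $k\ge1$. Then $F$ is the finite sum of the differences $f_k=F_k-F_{k-1}$. When $z$ and $y$ are independent, $\Pr(F_k\ne F\mid z)\le C\eta_k$. Consequently
$$(\gamma\otimes\gamma)(f_k\ne0)\le Ce^{-k/8}.$$

For the term $f_k$, we remove the correlation between $z$ and $y$ in two stages. First remove it on the coordinates $i\le kL$. The $\chi^2$ divergence of the old law from the new one is at most $(1-\alpha^2)^{-kL}-1$. The function $f_k$ involves no other coordinates of $y$, so under the new law it has the same distribution as under $\gamma\otimes\gamma$. By Cauchy–Schwarz, the cost summed over $j$ is at most
$$Ce^{-k/16}\{(1-\alpha^2)^{-kL}-1\}^{1/2}.$$
Then condition on $(z_i,y_i)_{i\le kL}$ and remove the remaining correlation. Now $f_k$ is a function of $z$ alone. By (2.3) and Jensen's inequality, the cost is at most $C\alpha\sqrt H\,e^{-k/16}$.

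Since $\alpha^2L$ is small, the sum of both costs over $k$ is at most $C\alpha\sqrt H$.

*Step 3: the remaining coordinates.* Rescale $\Lambda$ so that $\operatorname{tr}\Lambda^2=1$. Its squared operator norm is then at most $1/L$. Define
$$(P_\theta f)(x)=\mathrm E\{f(z,g)\mid z\sin\theta+g\cos\theta=x\},\qquad\theta_0=\arcsin\alpha.$$
Thus $\Delta\le\sum_j\|(P_{\theta_0}-P_0)(1_{V_j}F)\|_2$.

Let $\Phi$ be the standard normal distribution function. The contribution of $\Phi(t(z))$ to this sum is bounded by (2.3). For the rest of $F$, Fourier inversion gives, when $v\ne t$,
$$1\{v<t\}-\Phi(t)=\lim_{\varepsilon\downarrow0}\frac{\mathrm i}{2\pi}\int e^{-\mathrm i\tau t}\psi_\tau(v)e^{-\varepsilon\tau^2}d\tau,\qquad\psi_\tau(v)=\frac{e^{\mathrm i\tau v}-e^{-\tau^2/2}}\tau.$$
The convergence is bounded, because each approximant is a difference of two distribution functions. Fix $j$ and $\tau\ne0$, and put
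$$f(z,g)=1_{V_j}(z)e^{-\mathrm i\tau t(z)}\psi_\tau(u^\top g),\qquad K(\theta)=P_\theta f,\qquad\bar\tau=\max\{1,|\tau|\}.$$
It is enough to prove
$$\|K(\theta_0)-K(0)\|_2\le Cw_j\theta_0\sqrt H\,\bar\tau^{-2},\tag{2.6}$$
since this can be integrated over $\tau$ and summed over $j$. We do so by showing that $K$ is both smooth and small.

*Smoothness.* For complex $a,b$, define an operator on Hermite polynomials, indexed by multi-indices $k,l$, by
$$P(a,b):\ \mathrm{He}_k(z)\,\mathrm{He}_l(g)\longmapsto a^{|k|}b^{|l|}\,\mathrm{He}_{k+l}.$$
Generating functions show that $P(\sin\theta,\cos\theta)=P_\theta$ for real $\theta$. If $|a|^2+|b|^2\le1$, then $P(a,b)$ is a contraction on $L^2$, since it is some $P_\theta$ composed with Hermite multipliers of modulus at most one.

Let $\kappa^2=1+\bar\tau^{-2}$. The Hermite expansion of $e^{\mathrm i\tau v}$ gives
$$\|T_\kappa\psi_\tau\|_2^2=e^{-\tau^2}(e^{\kappa^2\tau^2}-1)/\tau^2\le2e.$$
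Apply $T_\kappa$ to $f$ in $g$, and then $T_{1/\sqrt H}$ in $z$, and call the result $\widetilde f$. Minkowski's inequality and (2.2) give $\|\widetilde f\|_2\le C\|T_{1/\sqrt H}1_{V_j}\|_2\le Cw_j$. Moreover,
$$K(\theta)=P\big(\sqrt H\sin\theta,\ \kappa^{-1}\cos\theta\big)\widetilde f.$$
This operator is a contraction for complex $\theta$ with $|\theta|\le r_\tau:=(3\sqrt H\,\bar\tau)^{-1}$. So $K$ is analytic on that disc, with norm at most $Cw_j$. Cauchy's estimate gives
$$\|K''(\theta)\|_2\le Cw_j/r_\tau^2\qquad(0\le\theta\le r_\tau/2).\tag{2.7}$$

*Smallness.* We claim that
$$\|K(\theta)\|_2\le Cw_j\bar\tau^{-6}\qquad\big(0\le\theta\le(3\sqrt H)^{-1}\big).\tag{2.8}$$
For $|\tau|\le1$ this has just been proved. Let $|\tau|>1$. The part of $f$ containing $e^{-\tau^2/2}$ satisfies (2.8) by (2.2).

For the other part, take copies $(z,g)$ and $(z',g')$ that are conditionally independent given a common value $x$ of $z\sin\theta+g\cos\theta$. Put $u'=u(z')$. The cross-covariance of $z$ and $z'$ is $rI$, with $r=\sin^2\theta\le1/(9H)$. Given $(z,z')$, the vector $x$ is normal with covariance $(1+r)^{-1}\cos^2\theta\,I$. Hence $u^\top g-u'^\top g'$ is conditionally normal with variance $\|u-u'\|^2/(1+r)$. The squared norm in question is therefore at most
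$$\mathrm E\big[1_{V_j}(z)1_{V_j}(z')e^{-\tau^2\|u-u'\|^2/4}\big]\le C\tau^{-12}\,\mathrm E\big[1_{V_j}(z)1_{V_j}(z')\|u-u'\|^{-12}\big].\tag{2.9}$$

Let $\Pi$ be the projection onto $u^\perp$. Then $\|u-u'\|\ge\|\Pi\Lambda z'\|/\|\Lambda z'\|$. Given $z$, the covariance matrix of $\Pi\Lambda z'$ has trace at least $1/2$ and norm at most $1/L$. The Laplace transform of $\|\Pi\Lambda z'\|^2$ at $v\ge0$ is thus at most $(1+2v/L)^{-L/4}$, which is that of $\chi^2_{L/2}/L$. Therefore
$$\mathrm E\|\Pi\Lambda z'\|^{-2k}\le4^k\qquad\text{for integers }1\le k\le L/8.$$
In the same range, Gaussian concentration gives $\mathrm E\|\Lambda z'\|^{2k}\le C^k$. By Cauchy–Schwarz, $\|u-u'\|^{-12}$ has $L^{H+1}$ norm at most $C$. Hölder's inequality and (2.2) now bound (2.9) by $C\tau^{-12}w_j^{2H/(H+1)}\le C\tau^{-12}w_j^2$. This proves (2.8).

*Interpolation.* Put $\theta_1=r_\tau\bar\tau^{-3}/2$. If $\theta_0\ge\theta_1$, then (2.8) implies (2.6). Otherwise, (2.7) and (2.8) give, on $[0,\theta_1]$,
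$$\|K'\|_2\le\frac2{\theta_1}\sup\|K\|_2+\theta_1\sup\|K''\|_2\le Cw_j\sqrt H\,\bar\tau^{-2}.$$
This again implies (2.6). □

### 2.3. Accuracy of the estimator

**Theorem 1.** *Let $G_1=N_p(\mu,\Sigma)$ and $n=n_1\ge3$. For all $p,q,\mu$, all positive definite $\Sigma$, and every fixed grouping $\varphi$ into $s\ge2$ groups,*
$$\mathrm E\,d(\widehat{\boldsymbol e}_1^\varphi,\boldsymbol e_1^\varphi)\le\frac{\log s}{\sqrt{\pi n}}+C\Big(\sqrt{\frac{\log s}n}+\frac{(\log s)^2}n\Big).\tag{2.10}$$
*In particular,*
$$\mathrm E\,d(\widehat{\boldsymbol e}_1,\boldsymbol e_1)\le\frac{C\log q}{\sqrt n},\qquad\mathrm E|\widehat e_{11}-e_{11}|\le\frac C{\sqrt n}.$$

*Proof.* Write $\overline X_1=\mu+\alpha\Sigma^{1/2}y$ and $W=\Sigma^{1/2}\Xi$. Then $y$ and $\Xi$ are independent and standard normal. Consider the partition
$$A_j(y)=\{\xi:\ J^\circ(\alpha y+\beta\xi,\ \beta y-\alpha\xi)=j\},\qquad j=1,\dots,s,$$
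and the three probability vectors
$$a_j=\Pr\nolimits_\omega\{\Xi\omega\in A_j(y)\},\qquad b_j=\gamma(A_j(y)),\qquad c_j=\gamma\{z:J^\circ(z,y)=j\}.$$

In the rotated sample, the deleted observation has standardized value $z=\alpha y+\beta\Xi\omega$. The mean of the others has standardized value $g=\beta y-\alpha\Xi\omega$. Lemma 2, with $m=n-1$ and with $m=n$, therefore gives
$$\mathrm E\,d(\widehat{\boldsymbol e}_1^\varphi,\boldsymbol a)\le C\alpha,\qquad\mathrm E\,d(\boldsymbol c,\boldsymbol e_1^\varphi)\le C\alpha.$$
Since $y=\alpha z+\beta g$, the quantity $\mathrm E\,d(\boldsymbol b,\boldsymbol c)$ is exactly the total variation distance in Lemma 3. It is at most $C\alpha\sqrt H$. Finally, Lemma 1, applied given $y$ with $\nu=n-1$, bounds $\mathrm E\,d(\boldsymbol a,\boldsymbol b)$. Adding the four bounds proves (2.10).

For the last two assertions, use $d\le1$ and take either the identity grouping or the two groups $\{1\}$ and $\{2,\dots,q\}$. □

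The same estimator can validate any other classifier.

**Corollary 1.** *Under the same assumptions on $G_1$, let $\mathcal C:\mathbb R^p\to\{1,\dots,q\}$ be any classifier independent of the first sample. The law of $\mathcal C(X^*)$ under $\omega$ estimates the law of $\mathcal C(X)$, $X\sim G_1$, with risk at most the right side of (2.10) with $s=q$.*

*Proof.* In the preceding proof, replace $J^\circ(z,g)$ by $\mathcal C(\mu+\Sigma^{1/2}z)$. The estimator is $\boldsymbol a$ and the target is $\boldsymbol c$. Use Lemma 1 as before, and use (2.3) with $f=1$ in place of Lemma 3. □

### 2.4. The minimax risk

Let all $q\ge2$ populations be normal, with $n_1=\dots=n_q=n\ge3$. Define
$$\mathcal R(n,q)=\sup_{p\ge1}\ \inf_{\widetilde{\boldsymbol e}}\ \sup_{\mu_1,\Sigma_1,\dots,\mu_q,\Sigma_q}\mathrm E\,d(\widetilde{\boldsymbol e},\boldsymbol e_1),$$
where $\widetilde{\boldsymbol e}$ ranges over all functions of the training data. Let $\mathcal R_0(n,q)$ be the same quantity when the estimator may also use the true covariance matrices. The constants implied by $\asymp$ are absolute.

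**Theorem 2.**

(i) *If $q\to\infty$ and $\log q=o(\sqrt n)$, then*
$$\mathcal R(n,q)=(1+o(1))\frac{\log q}{\sqrt{\pi n}}.$$
*The same holds when the loss is averaged over all $q$ rows.*

(ii) *For all $n\ge3$ and $q\ge2$,*
$$\mathcal R(n,q)\asymp\min\Big\{1,\frac{\log q}{\sqrt n}\Big\},\qquad\mathcal R_0(n,q)\asymp\min\Big\{1,\sqrt{\frac{\log q}n}\Big\}.$$

*Proof.* The upper bounds for $\mathcal R$ follow from Theorem 1. If $\Sigma_1$ is known, average (2.1) also over the known distribution of $W$. In the proof of Theorem 1, this replaces $\boldsymbol a$ by its conditional mean $\boldsymbol b$. The remaining terms are at most $C\alpha\sqrt H$, which is the upper bound for $\mathcal R_0$.

For the lower bounds we use an absolute-loss version of the van Trees argument. We may take all entries of $\widetilde{\boldsymbol e}$ in $[0,1]$.

*The prior for (i).* Choose integers $p,m$ with $\log q\ll p\ll m\ll n$. Choose unit vectors $v_1,\dots,v_q\in\mathbb R^p$ with $\max_{i\ne j}|v_i^\top v_j|\to0$. Independent random unit vectors have this property with high probability. Put $\mu_j=v_j$, and give the matrices $\Sigma_j^{-1}$ independent Wishart priors $W_p(m,I/m)$.

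Gaussian tail bounds and a union bound give
$$\max_j\|\Sigma_j-I\|=o_P(1),\qquad\max_j\|\overline X_j-v_j\|=o_P(1),\qquad\max_j\frac{\operatorname{tr}S_j}n=o_P(1).$$
Let $X=\mu_1+\xi$ be a new observation from $G_1$, and put $J=J(X)$. Apart from a term that does not depend on $j$,
$$D_j(X)=-2v_j^\top\xi+o_P(\sqrt{\log q})$$
uniformly in $j$. The Sudakov–Fernique inequality, a union bound and Gaussian concentration give $\max_jv_j^\top\xi=(1+o_P(1))\sqrt{2\log q}$. Hence
$$v_J^\top\xi=(1+o_P(1))\sqrt{2\log q}.\tag{2.11}$$

*The posterior.* Given the data, $\Sigma_1^{-1}\sim W_p(m+n,A^{-1})$, where
$$A=mI+\sum_{i=1}^n(X_{1i}-\mu_1)(X_{1i}-\mu_1)^\top.$$
Put $t_j=(v_j^\top\Sigma_1v_j)^{-1}$ and $\nu=m+n-p+1$. The Schur complement theorem for Wishart matrices [10, Theorem 3.2.10] shows that, given the data, $t_jv_j^\top Av_j\sim\chi^2_\nu$, independently of $\Sigma_1^{-1}-t_jv_jv_j^\top$. Thus
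$$U_j=\sqrt{\nu/2}\,\log(t_jv_j^\top Av_j/\nu)$$
is independent of the pair formed by the data and this matrix.

All the $U_j$ have the same density $f$. It is log-concave and converges to the standard normal density. Let $F$ be its distribution function and $u_0$ its median, and put $M=\min\{F,1-F\}/f$. By log-concavity, $F/f$ increases and $(1-F)/f$ decreases. Therefore
$$0\le M\le\frac1{2f(u_0)}\le C,\qquad\overline M:=\mathrm E\,M(U_j)=\mathrm E|U_j-u_0|\to\sqrt{2/\pi}.$$

Hold the data and $\Sigma_1^{-1}-t_jv_jv_j^\top$ fixed. The classification regions are then fixed. Differentiating the normal density gives
$$-\frac{\partial e_{1j}}{\partial U_j}=\frac1{\sqrt{2\nu}}\,\mathrm E_X\big[\{t_j(v_j^\top\xi)^2-1\}\,1\{J=j\}\big].$$
Since $\mathrm E\{\widetilde e_j\operatorname{sgn}(u_0-U_j)\}=0$, integration by parts yields
$$\mathrm E|e_{1j}-\widetilde e_j|\ge\mathrm E\{e_{1j}\operatorname{sgn}(u_0-U_j)\}=-\mathrm E\Big\{M(U_j)\frac{\partial e_{1j}}{\partial U_j}\Big\}.$$
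Summing over $j$, we find that the Bayes risk $r$ of $\widetilde{\boldsymbol e}$ satisfies
$$r\ge\frac1{2\sqrt{2\nu}}\,\mathrm E\big[M(U_J)\{t_J(v_J^\top\xi)^2-1\}\big].\tag{2.12}$$

The index $J$ is not independent of the $U_j$. However, each $U_j$ is independent of $\widetilde e_j$, so
$$|\mathrm E\,M(U_J)-\overline M|=\Big|\sum_j\mathrm E\big[(e_{1j}-\widetilde e_j)\{M(U_j)-\overline M\}\big]\Big|\le Cr.$$
Along any subsequence on which $r$ stays away from zero, the desired bound is immediate. We may therefore assume $r\to0$, so that $\mathrm E\,M(U_J)\to\sqrt{2/\pi}$. Since $t_J\to1$ in probability and $\nu/n\to1$, (2.11) and (2.12) give
$$r\ge(1-o(1))\,\frac1{2\sqrt{2n}}\sqrt{\frac2\pi}\;2\log q=(1-o(1))\frac{\log q}{\sqrt{\pi n}}.$$
The same prior gives this bound uniformly for every row. This proves (i).

*Known covariance matrices.* Suppose that $q\to\infty$ and $\log q=o(n)$, and choose $p,m,v_j$ as before. Put $\Sigma_j=I$ for all $j$, put $\mu_j=v_j$ for $j\ge2$, and let $\mu_1\sim N(v_1,I/m)$. Then (2.11) still holds. Repeat the argument with the standard normal variables
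$$U_j=-\sqrt{m+n}\;v_j^\top\{\mu_1-\mathrm E(\mu_1\mid\text{data})\},$$
holding fixed the component of $\mu_1$ orthogonal to $v_j$. In place of (2.12) we obtain
$$r\ge\frac{\mathrm E\{M(U_J)\,v_J^\top\xi\}}{2\sqrt{m+n}}.$$
The variable $\max_j|v_j^\top\xi|/\sqrt{\log q}$ is bounded in $L^2$. Hence (2.11) gives $r\ge(1-o(1))\sqrt{\log q/(\pi n)}$.

*All $n$ and $q$.* A Bayes lower bound for $q'$ classes remains valid for any $q\ge q'$. To see this, add classes with known parameters and let their means tend to infinity. Their samples carry no information about the other classes, and the probability of assignment to them tends to zero.

By the proof of (i), there are constants $q_0$ and $\varepsilon_0>0$ such that the Bayes risk is at least $c\log q'/\sqrt n$ whenever $q_0\le q'\le e^{\varepsilon_0\sqrt n}$. Take $q'=\min\{q,\lfloor e^{\varepsilon_0\sqrt n}\rfloor\}$. This proves the lower bound for $\mathcal R$ unless $q$ or $n$ is bounded by an absolute constant. The same reasoning applies to $\mathcal R_0$, with $e^{\varepsilon_0n}$ in place of $e^{\varepsilon_0\sqrt n}$.

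In the remaining cases, a bound $c/\sqrt n$ for two classes with known variances suffices. Take $p=1$, $G_2=N(3,1)$ and $G_1=N(\mu,1)$, with $\mu$ uniform on $\{0,\alpha\}$. Under $\mu=0$, the event
$$\{|\overline X_1|\le\alpha,\ |\overline X_2-3|\le1,\ S_1\le2,\ S_2\le2\}$$
has probability at least $c$. On it, the likelihood ratio of $\mu=\alpha$ to $\mu=0$ is at least $e^{-3/2}$, and the decision boundary lies in a fixed bounded interval. The two possible values of $e_{11}$ therefore differ by at least $c\alpha$. So the Bayes risk is at least $c\alpha$. □

## §3. Comparison with cross-validation

Let $\boldsymbol e_1^{\rm CV}$ be the vector of proportions of the first sample that leave-one-out CV assigns to each class.

**Theorem 3.**

(i) *Under the model of Section 2.1, for every parameter value,*
$$\mathrm E\,d(\widehat{\boldsymbol e}_1,\boldsymbol e_1)\le\mathrm E\,d(\boldsymbol e_1^{\rm CV},\boldsymbol e_1).$$

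(ii) *For $q\ge4$ and $n$ larger than an absolute constant, there are normal populations for which*
$$\mathrm E\,d(\boldsymbol e_1^{\rm CV},\boldsymbol e_1)\ge c\min\{1,\sqrt{q/n}\}.$$

*Proof.* The rotations of Section 2.1 preserve both $\boldsymbol e_1$ and the distribution of the sample. Part (i) follows from Jensen's inequality.

For (ii), let $p=1$ and $G_1=N(0,1)$. Space the other means equally from 2 to 3, and make their variances sufficiently small. With probability at least $1/2$, the other samples then have two properties. First, $\min_{j\ge2}D_j\le1$ on $[2,3]$. Second, each of the $q-3$ inner classes is the best competitor on an interval $I_j\subset[2,3]$ with $\gamma(I_j)\asymp1/q$. Condition on such samples.

The event
$$\mathcal E=\Big\{|\overline X_1|\le\tfrac14,\ \sum_iX_{1i}^2\le10n\Big\}$$
has probability at least $1-Ce^{-cn}$. On $\mathcal E$, for large $n$, the full and all leave-one-out scores of class 1 are at least $5/4$ on $[2,3]$. For every inner class we then have $e_{1j}=\gamma(I_j)$ and $e^{\rm CV}_{1j}=N_j/n$, where $N_j$ counts the observations in $I_j$. The variable $N_j$ is binomial, so
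$$\mathrm E|N_j/n-\gamma(I_j)|\ge c\min\{q^{-1},(qn)^{-1/2}\}.$$
Sum over the inner classes and subtract the exponentially small contribution of $\mathcal E^c$. □

For example, let $q=n$. The worst-case risk of CV stays away from zero, while that of (2.1) is $(1+o(1))\log n/\sqrt{\pi n}$.

The same construction shows that some distributional assumption is needed. Let $q\ge5$, and allow $G_1$ to be any symmetric distribution on the inner means and their negatives. The event $\mathcal E$ again fails with exponentially small probability. Estimating $\boldsymbol e_1$ then includes estimating an arbitrary distribution on $q-3$ points, for which the minimax risk has order $\min\{1,\sqrt{q/n}\}$; see [6]. Hence moment conditions alone cannot give a logarithmic dependence on $q$.

## §4. Conclusion

For normal populations, we determined how accurately the conditional confusion matrix of the Euclidean distance classifier can be estimated from its own training data. The bounds hold uniformly over the dimension, the means and the covariance matrices, including strongly spiked ones. Uniformly consistent estimation of a row is possible exactly when $n\gg(\log q)^2$, or when $n\gg\log q$ if the covariance matrices are known. Ordinary CV needs $n\gg q$. Averaging CV over rotations never increases its risk, and it attains the minimax constant when $q\to\infty$ and $\log q=o(\sqrt n)$.

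We have not evaluated the constant in the remainder of (2.10), and we report no simulations. It remains open which non-normal high-dimensional models admit a logarithmic rate.
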